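\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}

\title{Towards Elementary Identifiability of World Models\\ via Coordinate Exchanges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal reading of a world model requires latent variables that are determined by the data. The main theorem of \citet{yang} gives this guarantee for states whose coordinates are conditionally independent and vary sufficiently with the past. Existing proofs differentiate a log-density through the unknown map from estimated to true states, and then analyze the Jacobian of that map. In this paper, we give a proof that never differentiates the map. Exchanging an estimated coordinate between two observations preserves the product of their likelihood ratios. A short estimate in one variable shows that, for nearby observations, such a move can only exchange true coordinates. This identifies the states, and the causal graph follows. The proof uses no change-of-variables formula, chain rule or Jacobian. It also yields more: the observation map need only be a homeomorphism, and the noise may enter it non-additively with an unknown law.
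\end{abstract}

\section{Introduction}
World models \citep{ha} let an agent plan with a few latent variables in place of raw observations. To transfer such a model between tasks, one would like each learned variable to stand for one variable of the environment. However, fitting the data does not ensure this, even when the variables are independent \citep{pajunen}. The CSR framework of \citet{yang} therefore rests on an identifiability theorem, their Theorem~1, which is the starting point for their later results on change factors and expanded state spaces.

Their proof combines three earlier arguments: Fourier deconvolution of the noise \citep{khemakhem}, a third-order differential identity for the states \citep{yao}, and an identifiability theorem for the graph \citep{huang}. The shortest treatment of the states that we know is that of \citet{hst} and \citet{kong}, which subtracts two log-densities and differentiates twice. Both routes pass through the derivatives of an unknown nonlinear map.

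In this paper, we compare the values of that map at four points. To illustrate, suppose that the state coordinates are Gaussian, with means and variances that the past can vary freely. The likelihood of two states $s,s'$ then reveals $s_k+s'_k$ and $s_k^2+(s'_k)^2$, that is, the unordered pair $\{s_k,s'_k\}$, for every $k$. So the only moves that preserve it are exchanges of true coordinates. An exchange of estimated coordinates preserves it too, because the estimated density is a product. Hence every exchange of estimated coordinates is an exchange of true ones. We show that the hypothesis of the theorem makes this reasoning valid near every point, with no parametric assumption. Our contributions are as follows:
\begin{itemize}[leftmargin=14pt,itemsep=0pt]
\item We give a self-contained proof that the states and the structural matrices are identifiable. Its only calculation is one estimate for a curve, Eq.~(\ref{eq:curve}).
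\item The same estimate separates the state from the observation noise, so an invertible observation map needs no deconvolution.
\item The proof requires no differentiability of the observation maps or of the estimated density. It covers, for example, invertible piecewise-linear decoders.
\end{itemize}

\section{World Model with Factorized Latent Transitions}
In this section, we first specify the true and estimated models, and then state the results.

\subsection{The Generative Process and Its Estimators}
Let $s_t=(s_{1,t},\dots,s_{d,t})$ be the state, $a_t$ the action, and $y_t=[o_t,r_{t+1}]$ the observation and reward. The process of \citet{yang} is
\begin{equation}\label{eq:process}
y_t=g(s_t,\epsilon_t),\qquad s_t=g^{s}(s_{t-1},a_{t-1},\epsilon^{s}_t),
\end{equation}
where $g$ has the two parts $o_t=g^o(s_t,\epsilon^o_t)$ and $r_{t+1}=g^r(s_t,\epsilon^r_{t+1})$. The noises are i.i.d.\ in time, and each is independent of everything generated before it. Binary matrices $D=(D^{s\to s},D^{a\to s},D^{s\to o},D^{s\to r})$ record the causal edges from $(s_{t-1},a_{t-1})$ to $s_t$ and from $s_t$ to $(o_t,r_{t+1})$. Each state coordinate has its own transition mechanism: writing $u$ for the value of $s_{t-1}$,
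\begin{equation}\label{eq:factor}
\log p(s\mid u)=\sum_{k=1}^d\zeta_k(s_k,u).
\end{equation}
As in their analysis, the action is left out of this notation. It may be averaged out under a policy that depends only on the state. Alternatively, when identifying the states, all laws may be conditioned on a fixed value of $a_{t-1}$ (outside a null set, for continuous actions). The proof is the same in both cases.

\begin{assumption}[Regularity]\label{as:reg}
The state space $\cS\subseteq\R^d$ is an open box, possibly unbounded, on which $s_{t-1}$ has full support. Each $\zeta_k$ is finite and twice differentiable in $s_k$, and these two derivatives are differentiable in $u$. We write
\begin{equation}\label{eq:omega}
\omega_k=\nabla_u\,\partial_{s_k}\zeta_k,\qquad \mathring\omega_k=\nabla_u\,\partial^2_{s_k}\zeta_k .
\end{equation}
\end{assumption}

\begin{assumption}[Invertibility]\label{as:inv}
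The noise $\epsilon_t$ takes values in a connected subset $\cE$ of a Euclidean space, on which its law $\nu$ has full support. The map $g$ is a homeomorphism from $\cS\times\cE$ onto the observation space $\cY$.
\end{assumption}

An \emph{estimator} is a second process of the form (\ref{eq:process}), marked with hats, that gives $(y_{t-1},a_{t-1},y_t)$ the same law. Its state space is an open box $\hat\cS\subseteq\R^d$, its transition density is positive and continuous in $\hat s_t$, and it satisfies Assumption~\ref{as:inv} with the same $\cY$. Its noise law need not be $\nu$. The estimated variables are $(\hat s_t,\hat\epsilon_t)=\hat g^{-1}(y_t)$. A noise space may be a single point, so noiseless models are included.

\subsection{Identifiability of States and Structural Matrices}
Theorem~\ref{thm:main} is Theorem~1 of \citet{yang}, with its conventions made explicit. Corollary~\ref{cor:noise} covers two noise models outside Assumption~\ref{as:inv}, the first of which is the one used in their proof. Both results are proved in Appendix~\ref{app:proofs}.

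\begin{definition}[Component-wise identifiability]
The state is component-wise identifiable if, for every estimator under consideration, there are a permutation $\sigma$ and invertible functions $\phi_k$ of one variable with $s_{k,t}=\phi_k(\hat s_{\sigma(k),t})$ for all $k$ and $t$.
\end{definition}

\begin{thm}[Identifiability of the world model]\label{thm:main}
Let the process (\ref{eq:process})--(\ref{eq:factor}) satisfy Assumptions~\ref{as:reg} and~\ref{as:inv}. Suppose that
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item the estimated coordinates are conditionally independent: $\log\hat p(\hat s\mid\hat u)=\sum_i\hat\zeta_i(\hat s_i,\hat u)$;
\item for each $s\in\cS$, the $2d$ vector-valued functions $\omega_k(s_k,\cdot)$, $\mathring\omega_k(s_k,\cdot)$ of $u$ are linearly independent over $\R$.
\end{enumerate}
Then $s_t$ is component-wise identifiable. If, in addition, both models are Markov and faithful to their graphs, then $\hat D$ equals $D$ after the state coordinates are relabeled by $\sigma$.
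\end{thm}

\begin{corollary}[Identifiability under other noise models]\label{cor:noise}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item In place of Assumption~\ref{as:inv}, let the two models emit $g_0(s_t)+\epsilon_t$ and $\hat g_0(\hat s_t)+\hat\epsilon_t$, where $g_0,\hat g_0$ are homeomorphisms onto a common image. Let the noises be independent of states and actions, with a common law whose characteristic function is nonzero almost everywhere. Under (1) and (2), $g_0^{-1}\circ\hat g_0$ is invertible and component-wise up to a permutation, and the statement about $D$ holds as well.
\item Theorem~\ref{thm:main} remains true when the noise spaces are not connected.
\end{enumerate}
\end{corollary}

\section{A Three-Step Exchange Strategy for State Identification}
Let $h$ be the state part of $g^{-1}\circ\hat g$, so that $s_t=h(\hat s_t,\hat\epsilon_t)$. We outline how $h$ is determined, and then compare the argument with earlier ones.

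\subsection{Outline of the Argument}
\begin{enumerate}[leftmargin=16pt,itemsep=0pt]
\item \emph{Likelihood ratios.} The log-likelihood ratio $L$ between two values of the past does not depend on the model used to compute it. It is thus additive over the true coordinates, additive over the estimated coordinates, and free of noise.
\item \emph{Four points.} Put the origin at any state. If $q,v,w$ are near it and $L(q)+L(0)=L(v)+L(w)$ for all these $L$, then $\{q_k,0\}=\{v_k,w_k\}$ for every $k$.
\item \emph{Exchanges.} The images under $h$ of the corners of a small coordinate rectangle are four such points. So $h_k$ cannot vary along both sides of the rectangle, and it depends on one coordinate only.
\end{enumerate}

\subsection{Comparison with Existing Proofs}
\textbf{The differential calculus of $h$ is removed.} Earlier proofs transform the density by $h$, differentiate twice by the chain rule, and eliminate the log-determinant by varying $u$. They solve a linear system to get $\partial_ih_k\,\partial_jh_k=0$, and finally pass from the zeros of the Jacobian back to $h$. Step~2 is a finite-difference counterpart of that linear system. The new observation is that the remainders can be absorbed into the independent vectors. The finite differences of $h$ then vanish exactly, so there is no need to pass to derivatives and back. Table~\ref{tab:compare} lists what is saved.

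\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & \citet{yang}, & \citet{hst}, & This paper\\
Ingredient & via \citet{yao} & \citet{kong} & \\
\midrule
Change-of-variables formula & used & used & not used\\
Derivatives through $h$ & third order & second order & none\\
Zero pattern of a Jacobian & used & used & not used\\
Estimated density & smooth & smooth & continuous\\
\bottomrule
\end{tabular}
\caption{\textbf{The exchange argument needs only continuity of $h$.}}
\label{tab:compare}
\end{table}

\noindent\textbf{The two conditions are those of the original proof.} Condition (2) concerns functions of $u$, as in \citet{yao}, and we do not require the second derivatives of $\zeta_k$ to be continuous in $s_k$. \citet{yang} word condition (1) for pairs of coordinates, but their transition model and their proof use mutual independence, as we do. Appendix~\ref{app:pairwise} shows that pairwise independence alone would make the statement false.

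\medskip
\noindent\textbf{Both meanings of invertibility are covered.} Their statement assumes that $g(s,\epsilon)$ is invertible, which is the setting of Theorem~\ref{thm:main}. Their proof treats an invertible function of $s$ plus noise of known law, which is Corollary~\ref{cor:noise}(a). We use a Fourier transform only in that corollary, whose hypothesis is stated in terms of one.

\section{Related Work}
Temporal dependence identifies nonlinear mixtures of independent sources \citep{morioka}. \citet{hst} extended this principle to general auxiliary variables, under a variability condition on the first two derivatives of the log-densities. \citet{yao} gave the version for causally related processes, from which condition (2) comes. \citet{kong} allowed a latent block of invariant law, which plays the role of our noise. These three papers are the closest to ours. The cancellation in Step~1 and the use of $2d$ independent derivative vectors are their ideas. Making a local permutation global by connectedness is also standard \citep{halva}. Our treatment of the graph is the usual conditional-independence argument \citep{spirtes,huang}, and the deconvolution in Corollary~\ref{cor:noise}(a) is that of \citet{khemakhem}.

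Recent temporal results such as \citet{yamada} still relate the two representations by a $C^2$ diffeomorphism. Non-smooth decoders have been treated by \citet{kivva} and \citet{wu}, who need no auxiliary variable but assume piecewise-affine maps and Gaussian mixture priors. We are not aware of an earlier use of the four-point argument, or of a proof under condition (2) for arbitrary homeomorphisms.

\section{Conclusions and Future Work}
We have proved the identifiability of a factorized world model by exchanging coordinates between nearby observations. One estimate separates the state from the noise and the state coordinates from one another. We have not revisited the later results of \citet{yang} on adaptation across tasks. Our theorem also concerns exact equality of distributions, and a natural next question is whether Eq.~(\ref{eq:curve}) gives error bounds for models that fit only approximately.

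\begin{thebibliography}{99}\small
\bibitem[Ha \& Schmidhuber(2018)]{ha} D.~Ha and J.~Schmidhuber. World models. arXiv:1803.10122, 2018.
\bibitem[H\"alv\"a et~al.(2021)]{halva} H.~H\"alv\"a, S.~Le~Corff, L.~Leh\'ericy, J.~So, Y.~Zhu, E.~Gassiat, and A.~Hyv\"arinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. \emph{NeurIPS}, 2021.
\bibitem[Huang et~al.(2022)]{huang} B.~Huang, F.~Feng, C.~Lu, S.~Magliacane, and K.~Zhang. AdaRL: What, where, and how to adapt in transfer reinforcement learning. \emph{ICLR}, 2022.
\bibitem[Hyv\"arinen \& Morioka(2017)]{morioka} A.~Hyv\"arinen and H.~Morioka. Nonlinear ICA of temporally dependent stationary sources. \emph{AISTATS}, 2017.
\bibitem[Hyv\"arinen \& Pajunen(1999)]{pajunen} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12(3):429--439, 1999.
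\bibitem[Hyv\"arinen et~al.(2019)]{hst} A.~Hyv\"arinen, H.~Sasaki, and R.~E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. \emph{AISTATS}, 2019. arXiv:1805.08651.
\bibitem[Khemakhem et~al.(2020)]{khemakhem} I.~Khemakhem, D.~P. Kingma, R.~P. Monti, and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. \emph{AISTATS}, 2020.
\bibitem[Kivva et~al.(2022)]{kivva} B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022.
\bibitem[Kong et~al.(2022)]{kong} L.~Kong, S.~Xie, W.~Yao, Y.~Zheng, G.~Chen, P.~Stojanov, V.~Akinwande, and K.~Zhang. Partial identifiability for domain adaptation. \emph{ICML}, 2022. arXiv:2306.06510.
\bibitem[Spirtes et~al.(2001)]{spirtes} P.~Spirtes, C.~Glymour, and R.~Scheines. \emph{Causation, Prediction, and Search}. MIT Press, 2001.
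\bibitem[Wu(2026)]{wu} P.~Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.
\bibitem[Yamada et~al.(2026)]{yamada} T.~Yamada, H.~Morioka, and Y.~Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.
\bibitem[Yang et~al.(2025)]{yang} Y.~Yang, B.~Huang, F.~Feng, X.~Wang, S.~Tu, and L.~Xu. Towards generalizable reinforcement learning via causality-guided self-adaptive representations. \emph{ICLR}, 2025. arXiv:2407.20651.
\bibitem[Yao et~al.(2022)]{yao} W.~Yao, G.~Chen, and K.~Zhang. Temporally disentangled representation learning. \emph{NeurIPS}, 2022. arXiv:2210.13647.
\end{thebibliography}

\appendix
\section{Proofs of the Identifiability Results}\label{app:proofs}
\paragraph{Notations.} The map $h\colon\hat\cS\times\hat\cE\to\cS$ is the homeomorphism $g^{-1}\circ\hat g$ followed by a projection. It is therefore onto, and $h$ and its coordinates $h_k$ are continuous open maps. Each value of $y_{t-1}$ encodes a true state $u$ and an estimated state $\hat u$.

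\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Steps 1--3 identify the states, and Step~4 identifies $D$.

\medskip
\noindent\textbf{Step 1: compute one likelihood ratio in both models.}

The two models give the same conditional law of $y_t$ at almost every value of $y_{t-1}$. The states $u$ encoded by these values form a dense set $\cU\subseteq\cS$. Fix one such value, with states $u_0,\hat u_0$, and put
\[
L_u(s)=\sum_k\big[\zeta_k(s_k,u)-\zeta_k(s_k,u_0)\big].
\]
Given $y_{t-1}$, the pair $(s_t,\epsilon_t)=g^{-1}(y_t)$ has law $p(s\mid u)\,ds\otimes\nu$. So $L_u(s_t)$ is the log-density of the conditional law of $y_t$ with respect to its conditional law at the fixed value. Computing the same log-density in the estimator gives, for each $u\in\cU$ and a corresponding $\hat u$,
\begin{equation}\label{eq:ratio}
L_u\big(h(\hat s,\hat\epsilon)\big)=\sum_i\big[\hat\zeta_i(\hat s_i,\hat u)-\hat\zeta_i(\hat s_i,\hat u_0)\big].
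\end{equation}
This holds almost surely under a law of full support, and hence for all $(\hat s,\hat\epsilon)$ by continuity.

\medskip
\noindent\textbf{Step 2: compare four nearby states.}

Fix any point of $\cS$ and take it as the origin. We claim that, for $q,v,w$ sufficiently close to $0$,
\begin{equation}\label{eq:four}
\begin{gathered}
L_u(q)+L_u(0)=L_u(v)+L_u(w)\ \text{ for all }u\in\cU\\
\Longrightarrow\qquad q_k=v_k+w_k\ \text{ and }\ v_kw_k=0\ \text{ for all }k.
\end{gathered}
\end{equation}
The $2d$ functions $u\mapsto\partial_kL_u(0)$ and $u\mapsto\partial_k^2L_u(0)$ are linearly independent, since their gradients are $\omega_k$ and $\mathring\omega_k$. Being continuous, they remain independent on $\cU$, and hence on some finite subset $\{u_1,\dots,u_n\}$ of $\cU$. In other words,
\[
(L_{u_1},\dots,L_{u_n})(s)=\sum_k\gamma_k(s_k)
\]
for twice differentiable curves $\gamma_k$ in $\R^n$ whose $2d$ vectors $\gamma_k'(0),\gamma_k''(0)$ are linearly independent.

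Any twice differentiable curve $\gamma$ satisfies, as the scalars $a,b,c$ tend to $0$,
\begin{equation}\label{eq:curve}
\gamma(c)+\gamma(0)-\gamma(a)-\gamma(b)=(c-a-b)\big[\gamma'(0)+o(1)\big]+ab\,\big[\gamma''(0)+o(1)\big].
\end{equation}
Indeed, assume $|a|\le|b|$ by symmetry, and write the left side as
\[
\int_{a+b}^{c}\gamma'(x)\,dx+\int_0^a\big[\gamma'(x+b)-\gamma'(x)\big]\,dx .
\]
Since $\gamma'(x)=\gamma'(0)+x\gamma''(0)+o(|x|)$, the first integrand is uniformly $\gamma'(0)+o(1)$. In the second, both arguments have size at most $2|b|$, so the integrand is uniformly $b\gamma''(0)+o(|b|)$. This proves (\ref{eq:curve}).

Apply (\ref{eq:curve}) to $\gamma_k$ with $(a,b,c)=(v_k,w_k,q_k)$, and sum over $k$. By the hypothesis of (\ref{eq:four}), the left sides sum to zero. Linear independence survives small perturbations, so the $2d$ bracketed vectors are independent. Their coefficients therefore vanish, which proves (\ref{eq:four}).

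\medskip
\noindent\textbf{Step 3: exchange coordinates.}

By (\ref{eq:ratio}), changing $\hat\epsilon$ does not change any $L_u(h(\hat s,\hat\epsilon))$. The case $v=w=0$ of (\ref{eq:four}) then shows that $h(\hat s,\cdot)$ is locally constant. It is thus constant on the connected set $\hat\cE$. From now on we write $h(\hat s)$; this map is still continuous, open and onto.

Fix $k$ and $i$, and write $\hat s=(x,z)$, where $x=\hat s_i$ and $z$ collects the other coordinates. Take any point $(x_0,z_0)$ and put the origin of $\cS$ at $h(x_0,z_0)$. For $(x,z)$ in a small box around this point, let
\[
q=h(x,z),\qquad v=h(x,z_0),\qquad w=h(x_0,z).
\]
The right side of (\ref{eq:ratio}) is a function of $x$ plus a function of $z$, so (\ref{eq:four}) applies and gives
\[
h_k(x,z)=v_k(x)+w_k(z),\qquad v_k(x)\,w_k(z)=0 .
\]
As $x$ and $z$ vary independently, one of $v_k,w_k$ vanishes throughout the box. Thus, near every point, $h_k$ depends on $x$ alone or on $z$ alone. It cannot do both, because an open map is not constant on a box. The two alternatives define disjoint open sets that cover the connected set $\hat\cS$, so one of them holds near every point. Since the slices of a box are connected, $h_k$ either depends on $\hat s_i$ alone or does not depend on $\hat s_i$ at all.

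As $h_k$ is not constant, the first case occurs for some $i=\sigma(k)$, and $h_k(\hat s)=\phi_k(\hat s_{\sigma(k)})$. The function $\phi_k$ is continuous and open on an interval, so it has no local extremum and is strictly monotone. Finally, $\sigma$ is injective, since no coordinate of the box $\cS=h(\hat\cS)$ determines another. Hence $s_t$ is component-wise identifiable.

\medskip
\noindent\textbf{Step 4: read off the structural matrices.}

For $W=s_{k,t}$, let $C$ consist of the coordinates of $s_{t-1}$ and $a_{t-1}$. For $W=o_t$ or $W=r_{t+1}$, let $C$ consist of the coordinates of $s_t$. In each case, $C$ contains all parents of $W$ and none of its descendants. For $X\in C$,
\begin{equation}\label{eq:edge}
\text{there is no edge }X\to W\quad\Longleftrightarrow\quad W\indep X\mid C\setminus\{X\}.
\end{equation}
The forward implication holds because, by the Markov condition, the law of $W$ given $C$ depends only on its parents. The converse is faithfulness, since adjacent nodes are never $d$-separated; no other instance of faithfulness is needed. The same criterion holds in the estimator. Its right side is unchanged when each state coordinate is transformed by a strictly monotone function. So the two graphs have the same edges of these types after relabeling by $\sigma$.
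\end{proof}

\subsection{Proof of Corollary~\ref{cor:noise}}
\begin{proof}
(a) Let $\varphi$ be the characteristic function of the noise. The characteristic function of $(y_{t-1},a_{t-1},y_t)$ at $(\xi,\eta,\xi')$ is that of $(g_0(s_{t-1}),a_{t-1},g_0(s_t))$ times $\varphi(\xi)\varphi(\xi')$, and likewise in the estimator. Cancel this factor almost everywhere and use continuity: the noiseless triples have the same law. Theorem~\ref{thm:main}, with one-point noise spaces, shows that $h=g_0^{-1}\circ\hat g_0$ has the required form. After the noise is added back, the true law of $(s_{t-1},a_{t-1},s_t,y_t)$ equals the estimator's law of $(h(\hat s_{t-1}),a_{t-1},h(\hat s_t),y_t)$. So Step~4 applies.

(b) Steps 1 and 2 do not use connectedness of the noise spaces. The homeomorphism $g^{-1}\circ\hat g$ maps each connected component $\hat\cS\times\hat K$ onto a component $\cS\times K$. Step~3, applied there, shows that $h(\cdot,e)$ is component-wise monotone and depends only on the component containing $e$. It remains to compare different components.

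Condition on the value of $y_{t-1}$ fixed in Step~1. The random map $T=h(\cdot,\hat\epsilon_t)$ is a function of $\hat\epsilon_t$. It is also a function of $\epsilon_t$, because $\hat\epsilon_t$ may be replaced by the noise part of $\hat g^{-1}(g(s^*,\epsilon_t))$ for a fixed $s^*$. So $T$ is independent of $\hat s_t$, and also of $s_t=T(\hat s_t)$. Almost surely, then, $T$ carries the law of $\hat s_t$ to that of $s_t$, and hence carries the vector $\hat m$ of coordinate medians to the corresponding vector $m$. By continuity, $h(\hat m,e)=m$ for every $e$. For any $e,e'$, the set where $h(\cdot,e)=h(\cdot,e')$ is therefore nonempty and closed. It is open by (\ref{eq:ratio}) and the case $w=0$ of (\ref{eq:four}), so it is all of $\hat\cS$. Step~4 is unchanged.
\end{proof}

\section{Mutual vs.\ Pairwise Independence in Condition (1)}\label{app:pairwise}
Take $\cS=(0,1)^3$, a uniform initial state, no action or observation noise, and $g$ the identity. Let $\zeta_k=\ell(s_k-u_k)$, where $\ell(x)=\log(1+\tfrac12\cos2\pi x)$. With $e_k$ the $k$th unit vector,
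\[
\omega_k=-\ell''(s_k-u_k)\,e_k,\qquad \mathring\omega_k=-\ell'''(s_k-u_k)\,e_k .
\]
The periodic functions $\ell''$ and $\ell'''$ are nonzero, the first is even and the second is odd, and $u_k$ ranges over a full period. Hence condition (2) holds.

Now condition on $s_{t-1}$. Each $2s_k\bmod1$ is uniform, because $e^{\ell(x)}+e^{\ell(x+1/2)}=2$. So $\chi=\cos4\pi(s_1+s_2)$ is independent of $s_1$, and also of $s_2$. Since $s_3$ is independent of $(s_1,s_2)$, the coordinates of
\[
\hat s=\big(s_1,\ s_2,\ s_3+\tfrac12\chi\,s_3(1-s_3)\big)
\]
are pairwise independent. This map is a diffeomorphism of the cube: its last coordinate fixes $s_3=0$ and $s_3=1$ and has derivative at least $\tfrac12$ in $s_3$. It is not component-wise. Condition (1) must therefore be read as mutual independence.

\end{document}
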